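\documentclass{article}

\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dS}{d_{\mathcal{S}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Strongly Mixing Samples in the Wasserstein Distance:\\
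A Comparison Theorem and the Maximal Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $n$ observations of a strictly stationary $\alpha$-mixing process approximate their marginal distribution in the Wasserstein distance as well as $n^{1-o(1)}$ independent observations do, up to a vanishing additive error. The comparison holds with constant one, on every Polish space, and without any mixing rate. The factor lost in the sample size can be made to grow arbitrarily slowly if $\sum_k \alpha(k)/k<\infty$, and this condition is sharp. As the bound is free of the dimension, it determines how long the blocks of a block bootstrap may be if their empirical distribution is to be consistent. In the per-coordinate distance, the critical length is $(\log n)/h$ for every strongly mixing process of entropy $h$. In the Euclidean distance, it is $2\log n/(\ell\log\log n)$ for polynomially mixing data in $\R^\ell$ with bounded densities. The Marton--Shields and Wyner--Ziv theorems follow, in probability, for all strongly mixing sources.
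\end{abstract}

\section{Introduction}
Let $(U_k)_{k\in\N}$ be a strictly stationary process in a metric space, with marginal distribution $\xi$, and let $\xi_n$ be the empirical measure of its first $n$ terms. We want to know how much serial dependence can increase the Wasserstein distance $d_p(\xi_n,\xi)$. The question is most pressing when the dimension of the space grows with $n$. This happens in every block bootstrap, where the $U_k$ are stretches of $d=d(n)$ consecutive observations of a time series, and where one resamples from their empirical measure.

For independent data, rates of convergence are given by \citet{dereich} and \citet{fournier} in Euclidean spaces, and by \citet{lei} in function spaces. \citet{fournier} also allow for summable $\rho$-mixing coefficients, and \citet{boissard} treat Markov chains. Under assumptions of $\alpha$-mixing type, there are bounds by \citet{dedecker} on the real line and by \citet{borda} on compact manifolds. \citet{deb} show that the rates for independent data can survive non-summable $\beta$-mixing coefficients. Growing dimension under $\alpha$-mixing is considered by \citet{bdk}, who need it to justify a bootstrap for the distance covariance. Assuming bounded densities and $\alpha(k)=\mathcal{O}(k^{-r})$ for some $r>1$, they obtain consistency of the empirical block distribution for $d=\mathcal{O}((\log n)^\gamma)$, $\gamma<1/2$. Their work leaves open how long the blocks may really be, and how much mixing is needed.

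For finite alphabets, the same question has a history in ergodic theory, where the answer involves the entropy $h$ of the process. \citet{ornstein} show that blocks of length up to about $(\log n)/h$ can be estimated in the per-coordinate Wasserstein distance if the process is a stationary coding of an i.i.d.\ sequence. \citet{marton} obtain this threshold in total variation for absolutely regular processes. Ergodicity alone guarantees no unbounded block length at all; see Chapter III of \citet{shields96}.

The difficulty with strong mixing is that it provides no useful coupling. Under absolute regularity, the lemma of \citet{berbee} replaces distant observations by independent ones, whatever the state space. Under strong mixing, this is impossible in general \citep{dehling83}, and the substitute due to \citet{bradley83} deteriorates with the number of possible values. Variance calculations are not enough either. They show that a histogram with $m$ cells is consistent if $m=o(n/\sum_{k\le n}\alpha(k))$, which for $\alpha(k)\asymp(\log k)^{-2}$ permits fewer than $(\log n)^2$ cells.

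In this paper, we prove that the true loss is far smaller. In the example just given, any $m=o(n)$ is permitted. More generally, we show that $\xi_n$ is as close to $\xi$ as the empirical measure of $m$ independent draws from the same $\xi$, up to a vanishing additive error, as soon as
\begin{equation}
\label{eq:intro}
\log\frac{n}{m}\;\gg\;1+\sum_{k\le n}\frac{\alpha(k)}{k}.
\end{equation}
The right-hand side is $o(\log n)$ for every strongly mixing process, and we construct processes showing that its order cannot be lowered. Neither a dimension nor a density enters the comparison. This lets us solve the block length problem, both in the setting of \citet{bdk} and in that of \citet{ornstein} and \citet{marton}.

Several ingredients of the proof are borrowed. Smoothing an empirical measure by a Markov kernel is the soft covering technique of \citet{wyner75} and \citet{han}, and couplings with a bounded density are studied by \citet{korman}. Doubling arguments go back to \citet{ibragimov}, in whose work on $\rho$-mixing the analogue of the series in Eq.~\eqref{eq:intro} appears. Cantor-like index sets are used by \citet{merlevede}, and our choice of a good scale resembles the entropy decrement argument of \citet{tao}. Mixing enters only through the Hilbert space covariance inequality of \citet{dehlingphilipp}. What we add is the observation that, for Laplace transforms of smoothed empirical measures, one application of this inequality controls all values of the transform parameter together.

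Section \ref{sec:setting} introduces the empirical measures we work with. Our main results are stated in Section \ref{sec:main} and applied in Section \ref{sec:applications}. Section \ref{sec:outline} explains how the proofs fit together, and Appendix \ref{app:proofs} carries them out in full.

\section{Empirical Measures and Block Distributions}
\label{sec:setting}
Throughout, $(\cS,\dS)$ is a complete separable metric space with a base point $o$, and $p\ge1$. For probability measures $\xi,\eta$ on $\cS$ with finite $p$-th moments, $d_p^p(\xi,\eta)$ is the minimum of $\int\dS^p\dd\pi$ over all couplings $\pi$ of $\xi$ and $\eta$. If $\cS$ is finite and carries the discrete metric, then $d_1$ is the total variation distance $d_{\mathrm{TV}}$.

Given a strictly stationary process $(U_k)_{k\in\N}$ with marginal distribution $\xi$, let $(\hat U_k)_{k\in\N}$ be an i.i.d.\ sequence with the same marginal distribution. We write
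\[
\xi_n:=\frac1n\sum_{k=1}^n\delta_{U_k},\qquad \hat\xi_m:=\frac1m\sum_{k=1}^m\delta_{\hat U_k},
\]
and the two quantities to be compared are
\[
w_p(n):=\big(\E d_p^p(\xi_n,\xi)\big)^{1/p},\qquad \hat w_p(m):=\big(\E d_p^p(\hat\xi_m,\xi)\big)^{1/p}.
\]

In the block length problem, we observe $X_1,\ldots,X_n$ from a strictly stationary process in $\cS$. For $1\le d\le n$, we put $N:=\lfloor n/d\rfloor$ and
\[
B_k:=(X_{(k-1)d+1},\ldots,X_{kd}),\qquad F_d:=\mathcal{L}(B_1),\qquad F_{n,d}:=\frac1N\sum_{k=1}^N\delta_{B_k}.
\]
Thus $F_{n,d}$ is the distribution from which the non-overlapping block bootstrap draws. The \emph{per-coordinate distance} $\bar d_p$ is the Wasserstein distance belonging to the metric
\[
\bar d_{\cS}(x,y):=\Big(\frac1d\sum_{i=1}^d\dS(x_i,y_i)^p\Big)^{1/p}
\]
on $\cS^d$. For a finite alphabet and $p=1$, this is Ornstein's $\bar d$-distance. If $\cS=\R^\ell$, we also consider $d_p(F_{n,d},F_d)$ with respect to the unnormalised Euclidean norm of $\R^{\ell d}$, as in \citet{bdk}. Limits in statements about blocks are taken along an arbitrary sequence of pairs $(n,d)$ with $d\le n$ and $n\to\infty$.

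\section{Main Theoretical Results}
\label{sec:main}
\subsection{Summary}
Theorem \ref{thm:comparison} places $w_p(n)$ between $\hat w_p(M)$ and $\hat w_p(m)$, up to explicit errors, where $M$ is slightly larger and $m$ slightly smaller than $n$. Theorem \ref{thm:sharp} shows that Eq.~\eqref{eq:intro} gives the right order for how much smaller $m$ has to be. Theorem \ref{thm:entropy} characterises the block lengths for which $F_{n,d}$ is consistent in the per-coordinate distance, assuming only strong mixing and a finite $p$-th moment. Theorem \ref{thm:euclid} does the same for the Euclidean distance, under an arbitrarily slow polynomial mixing rate.

\subsection{Technical Preliminaries}
For two $\sigma$-algebras, $\alpha(\mathcal{A},\mathcal{B})$ is the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over $A\in\mathcal{A}$ and $B\in\mathcal{B}$. The mixing coefficients of $(U_k)_{k\in\N}$ are
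\[
\alpha(k):=\sup_{j\in\N}\alpha\big(\sigma(U_i,\,i\le j),\,\sigma(U_i,\,i\ge j+k)\big),
\]
and the process is strongly mixing, or $\alpha$-mixing, if $\alpha(k)\to0$. Such a process is ergodic and has a trivial tail $\sigma$-algebra. See \citet{bradley07} for these facts and for the other mixing conditions mentioned above.

The dependence enters our bounds through the following quantity, defined for $n\in\N$ and real $m\ge1$:
\begin{equation}
\label{eq:epsilon}
\varepsilon(n,m):=\inf_{q\in\N,\;q<n/m}\left\{11\Big(\frac{mq}{n}\Big)^{1/4}+80\left(\frac{\sum_{i\ge0\,:\,2^iq\le n}\alpha(2^iq)}{\log(n/(mq))}\right)^{1/2}\right\},
\end{equation}
with $\inf\emptyset=\infty$. Choose $q=1$ and note that $\alpha(2^i)\le2\sum_{2^{i-1}<k\le2^i}\alpha(k)/k$. For $m<n$, this gives
\begin{equation}
\label{eq:eps_general}
\varepsilon(n,m)\le11\Big(\frac mn\Big)^{1/4}+80\left(\frac{2\sum_{k\le n}\alpha(k)/k}{\log(n/m)}\right)^{1/2}.
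\end{equation}
In particular, for every strongly mixing process and every $\eta\in(0,1)$,
\begin{equation}
\label{eq:eps_norate}
\sup_{1\le m\le n^{1-\eta}}\varepsilon(n,m)\xrightarrow[n\to\infty]{}0.
\end{equation}
If $\alpha(k)=\mathcal{O}(k^{-r})$ for some $r>0$, then
\begin{equation}
\label{eq:eps_poly}
\min\{1,\varepsilon(n,m)\}\le C\,(m/n)^{\min\{1/8,\,r/4\}}.
\end{equation}
This is trivial for $n<4m$, and otherwise follows by choosing $q=\lfloor\sqrt{n/m}\rfloor$.

The marginal distribution enters the error terms only through its modulus of integrability,
\[
\omega_p(x):=\sup\Big\{\Big(\int\dS(o,y)^p\,g(y)\dd\xi(y)\Big)^{1/p}\;\Big|\;0\le g\le1,\ \int g\dd\xi\le x\Big\}.
\]
A finite $p$-th moment implies that $\omega_p$ is bounded and that $\omega_p(x)\to0$ as $x\to0$. If $\cS$ has diameter at most one, then $\omega_p(x)\le x^{1/p}$. For $s>p$, H\"older's inequality yields
\begin{equation}
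\label{eq:omega_holder}
\omega_p(x)\le\|\dS(o,U_1)\|_{L_s}\min\{1,x\}^{1/p-1/s}.
\end{equation}

Finally, for a measurable map $\varphi$ on $\cS$ with finitely many values, let
\[
h(\varphi):=\lim_{d\to\infty}\frac1dH\big(\varphi(X_1),\ldots,\varphi(X_d)\big),
\]
where $H$ is the Shannon entropy with natural logarithms. The limit is also the infimum over $d$. The Kolmogorov--Sinai entropy of $(X_k)_{k\in\N}$ is $h:=\sup_\varphi h(\varphi)$, and it may be infinite. A finite-valued process of entropy zero is measurable with respect to its own tail. Hence $h>0$ for every strongly mixing process whose marginal distribution is not a point mass.

\subsection{Comparison with Independent Samples}
Our central result is the following non-asymptotic inequality.

\begin{theorem}
\label{thm:comparison}
Let $(U_k)_{k\in\N}$ be a strictly stationary process in $\cS$ whose marginal distribution has a finite $p$-th moment. Then, for all $n,m,M\in\N$,
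\[
\hat w_p(M)-2\,\omega_p\big(\sqrt{n/M}\big)\;\le\;w_p(n)\;\le\;\hat w_p(m)+2\,\omega_p\big(\varepsilon(n,m)\big).
\]
\end{theorem}

The dependent sample is compared with an independent sample from the same distribution, and no factor stands in front of $\hat w_p$. By Eq.~\eqref{eq:eps_norate}, both error terms vanish asymptotically for $m\approx n^{1-\eta}$ and $M\approx n^{1+\eta}$, however slowly $\alpha(k)$ tends to zero. This remains true if the space and the process change with $n$, as long as $\alpha$ and $\omega_p$ have common vanishing majorants.

To discuss sharpness, fix a non-increasing sequence $a:\N\to(0,1]$, and define
\[
A_n:=\sum_{k=1}^n\frac{a(k)}{k},\qquad \Delta_a(n,m):=\sup\big\{w_1(n)-\hat w_1(m)\big\}\in[0,1].
\]
Here the supremum runs over all spaces of diameter at most one and all strictly stationary processes with $\alpha(k)\le a(k)$ for every $k$.

\begin{theorem}
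\label{thm:sharp}
Let $m=m(n)\le n$ be positive integers.
\begin{enumerate}[(i)]
\item If $\log(n/m)/A_n\to\infty$, then $\Delta_a(n,m)\to0$.
\item Suppose that $k^{1/4}a(k)$ is non-decreasing and that $A_n\to\infty$. If $\log(n/m)\le A_n/1600$, then $\Delta_a(n,m)\to1$.
\end{enumerate}
In particular, if $k^{1/4}a(k)$ is non-decreasing, then $\Delta_a(n,m)\to0$ holds for all sequences $m=o(n)$ if and only if
\[
\sum_{k=1}^\infty\frac{a(k)}{k}<\infty.
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The monotonicity of $k^{1/4}a(k)$ is only a regularity condition, since the critical rates are logarithmic. We do not determine what happens if $\log(n/m)$ is a large constant multiple of $A_n\to\infty$.
\item The error terms in Theorem \ref{thm:comparison} are additive. The theorem is designed for high or infinite dimension, where $\hat w_p$ decays slowly. In a fixed low dimension, it does not give the optimal rate.
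\item Logarithmic rates are typical for functional data \citep{lei}. Suppose that $\hat w_p(n)\sim c(\log n)^{-b}$, that $\xi$ has a moment of order larger than $p$, and that $\alpha(k)=\mathcal{O}(k^{-r})$ for some $r>0$. Then $w_p(n)\sim c(\log n)^{-b}$ with the same constant $c$. To see this, take $m\approx ne^{-\sqrt{\log n}}$ and $M\approx ne^{\sqrt{\log n}}$, and use Eqs.~\eqref{eq:eps_poly} and \eqref{eq:omega_holder}.
\end{enumerate}
\end{remark}

\subsection{Results on the Block Length}
In the per-coordinate distance, the admissible block lengths depend on the entropy alone.

\begin{theorem}
\label{thm:entropy}
Let $(X_k)_{k\in\N}$ be strictly stationary and strongly mixing, with entropy $h\in(0,\infty]$ and $\E\dS(o,X_1)^p<\infty$. Suppose that $d\to\infty$.
\begin{enumerate}[(i)]
\item It holds that
\[
\E\bar d_p^{\,p}(F_{n,d},F_d)\to0\qquad\text{if and only if}\qquad\liminf\frac{\log n}{d}\ge h.
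\]
\item If $\cS$ is finite, then $\E d_{\mathrm{TV}}(F_{n,d},F_d)$ converges to $0$ if $\liminf(\log n)/d>h$, and to $1$ if $\limsup(\log n)/d<h$.
\end{enumerate}
\end{theorem}

For $h=\infty$, the condition in (i) reads $d=o(\log n)$. Part (ii) is the threshold of \citet{marton}, in probability, with strong mixing in place of absolute regularity.

For the Euclidean distance, we use the density condition of \citet{bdk}, but only in the lower bound.

\begin{assumption}
\label{ass:density}
There is a constant $K$ such that, for every $d$, the measure $F_d$ has a Lebesgue density bounded by $K^d$.
\end{assumption}

\begin{theorem}
\label{thm:euclid}
Let $(X_k)_{k\in\N}$ be strictly stationary in $\R^\ell$, with $\alpha(k)=\mathcal{O}(k^{-r})$ for some $r>0$ and $\E\|X_1\|_2^s<\infty$ for some $s>p$, $s\ge2$. Write $W_{n,d}:=(\E d_p^p(F_{n,d},F_d))^{1/p}$. There are constants $c,C>0$, not depending on $n$ or $d$, such that:
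\begin{enumerate}[(i)]
\item $W_{n,d}\le C\sqrt d\,n^{-1/(\ell d)}$ if $d\ge\sqrt{\log n}$, and $W_{n,d}\le Ce^{-c\sqrt{\log n}}$ otherwise.
\item Under Assumption \ref{ass:density}, $W_{n,d}\ge c\sqrt d\,n^{-1/(\ell d)}$.
\end{enumerate}
Consequently, under Assumption \ref{ass:density},
\[
W_{n,d}\to0\qquad\text{if and only if}\qquad\frac{2\log n}{\ell d}-\log d\to\infty.
\]
\end{theorem}

The critical block length is therefore
\[
d^*(n)=\frac{2\log n}{\ell\log\log n}.
\]
For any $\eta\in(0,1)$, the distance tends to zero if $d\le(1-\eta)d^*(n)$ and to infinity if $d\ge(1+\eta)d^*(n)$.

\section{Examples and Applications}
\label{sec:applications}
\subsection{Gaussian Processes}
Because our comparison loses no constant factor, it can also identify the limit of the distance when the blocks are too long for consistency. Let $(X_k)_{k\in\N}$ be a real, centred, stationary Gaussian process with
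\[
\Cov(X_1,X_{1+k})=\frac1{2\pi}\int_{-\pi}^\pi e^{ikx}f(x)\dd x,
\]
where the spectral density $f$ is continuous and strictly positive. Such a process is strongly mixing \citep{kolmogorov}, but it need not be absolutely regular \citep[Chapter IV]{ibragimovrozanov}. For $x>0$, let $\rho(x)\in(0,1)$ be the solution of $\rho/(1-\rho^2)=x$. For $s>0$, put
\[
R(s):=-\frac1{4\pi}\int_{-\pi}^\pi\log\big(1-\rho(sf(x))^2\big)\dd x,\qquad
D(s):=\frac1\pi\int_{-\pi}^\pi f(x)\big(1-\rho(sf(x))\big)\dd x.
\]
The function $R$ increases continuously and strictly from $0$ to $\infty$.

\begin{corollary}
\label{cor:gauss}
If $(\log n)/d\to R(s)$, then $d^{-1}\,\E d_2^2(F_{n,d},F_d)\to D(s)$.
\end{corollary}

The curve $(R(s),D(s))$ is a rate-distortion function with prescribed output distribution, of the kind studied for independent data by \citet{saldi}.

\subsection{Waiting Times}
Let $\cS$ be finite, let $(X_k')_{k\in\N}$ be an independent copy of $(X_k)_{k\in\N}$, and define
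\[
T_d:=\inf\{k\ge1\mid(X_k,\ldots,X_{k+d-1})=(X_1',\ldots,X_d')\}.
\]
This waiting time governs data compression from a fixed database. \citet{wynerziv} show that $d^{-1}\log T_d\to h$ in probability for Markov sources. \citet{shields93} proves this for absolutely regular sources, and shows that it can fail for stationary codings of i.i.d.\ sequences.

\begin{corollary}
\label{cor:waiting}
For every strictly stationary and strongly mixing process on a finite alphabet, $d^{-1}\log T_d\to h$ in probability as $d\to\infty$.
\end{corollary}

\subsection{The Bootstrap for the Distance Covariance}
In the consistency proof of \citet{bdk}, the density assumption and the restriction to $d=\mathcal{O}((\log n)^\gamma)$ serve to show that $d^2\,d_4(F_{n,d},F_d)\to0$ in probability for each of the two series. By Theorem \ref{thm:euclid}(i), this convergence needs no densities, and it holds whenever $d\le c\log n/\log\log n$ with $c<2/(5\ell)$. By part (ii), it fails under Assumption \ref{ass:density} if $d\ge c\log n/\log\log n$ with $c>2/(5\ell)$, since the lower bound is proved for every sample. The bootstrap itself may well be valid for longer blocks, but a proof of this cannot go through the consistency of the block distribution.

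\section{Outline of Proofs}
\label{sec:outline}
\subsection{Outline for Theorem \ref{thm:comparison}}
We pass from one sample to the other by way of a deterministic coupling of $\xi$ with itself. First, any sample produces such a coupling, with a density bounded by the sample size.

\begin{lemma}
\label{lem:coupling}
Let $U_1,\ldots,U_n$ have a common distribution $\xi$ with finite $p$-th moment, and arbitrary dependence. Then there is a coupling $\pi$ of $\xi$ with itself such that $\pi\le n\,\xi\otimes\xi$ and $\int\dS^p\dd\pi=\E d_p^p(\xi_n,\xi)$.
\end{lemma}

Conversely, let $\pi$ be a coupling with density $\kappa$ with respect to $\xi\otimes\xi$. Spreading each observation $U_k$ according to the density $\kappa(U_k,\cdot)$ costs $\int\dS^p\dd\pi$ on average. It remains to see that the average of these densities is close to one. This is the main step of the proof.

\begin{proposition}
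\label{prop:covering}
Let $(U_k)_{k\in\N}$ be strictly stationary with marginal distribution $\xi$, and let $m\ge1$. Suppose that the measurable function $\kappa:\cS^2\to[0,\infty)$ satisfies, for almost all $x$ and $y$,
\[
\int\kappa(x,\cdot)\dd\xi\le1,\qquad v(y):=\int\kappa(\cdot,y)\dd\xi\le1,\qquad\iint\kappa^2\dd\xi\dd\xi\le m.
\]
Then it holds that
\[
\E\int\Big|\frac1n\sum_{k=1}^n\kappa(U_k,y)-v(y)\Big|\dd\xi(y)\le\varepsilon(n,m).
\]
\end{proposition}

To prove this, we repeatedly double a sum $S(y)$ of terms $\kappa(U_k,y)$, and follow its Laplace transform $\E e^{-tS(y)}$. Each doubling creates a covariance. The function $(t,y)\mapsto1-e^{-tS(y)}$ belongs to the Hilbert space $L_2(t^{-2}\mathrm{d}t\otimes\xi)$, and its squared norm is at most twice the number of summands, however peaked $\kappa$ is. Therefore, the covariances for all values of $t$ share one total bound, of order $\sum_i\alpha(2^iq)$. The usable values of $t$ fill a range of logarithmic length proportional to $\log(n/(mq))$, so one of them receives a small share. This explains the quotient in Eq.~\eqref{eq:epsilon}.

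In terms of transport, we obtain the following statement.

\begin{proposition}
\label{prop:transport}
In the setting of Theorem \ref{thm:comparison}, let $\pi$ be a coupling of $\xi$ with itself whose density with respect to $\xi\otimes\xi$ is $\kappa=\kappa_0+\kappa_1$, where $\kappa_0,\kappa_1\ge0$. If $\iint\kappa_0^2\dd\xi\dd\xi\le m$ for some real $m\ge1$, and $\iint\kappa_1\dd\xi\dd\xi=\delta$, then
\[
w_p(n)\le\Big(\int\dS^p\dd\pi\Big)^{1/p}+2\,\omega_p\big(\varepsilon(n,m)+\delta\big).
\]
\end{proposition}

One may always take $\kappa_0=\kappa\one\{\kappa\le m\}$, in which case $\delta=\pi(\kappa>m)$. The upper bound of Theorem \ref{thm:comparison} results from applying Lemma \ref{lem:coupling} to the independent sample and Proposition \ref{prop:transport} to the dependent one. For the lower bound, the samples exchange roles.

\subsection{Outline for Theorem \ref{thm:sharp}}
For part (ii), we need a mixing process which repeats its values very often. We scatter finite clusters of time points over $\Z$ according to a Poisson process, and give each cluster a random label. A cluster is a terminating renewal set whose gaps have hazard rate proportional to $a(k)/k$. Its expected size is then exponential in $A_n$, so a sample contains few distinct labels. On the other hand, given its past, a cluster visits a future dyadic interval $[x,2x)$ only with probability $\mathcal{O}(a(x))$. Schur's test and the chaos expansion of Poisson functionals turn this into a bound for the mixing coefficients.

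\subsection{Outline for Theorems \ref{thm:entropy} and \ref{thm:euclid}}
Suppose that a measurable map $\Phi:\cS\to\cS$ takes at most $m$ values. Then the density $\kappa(x,y)=\one\{\Phi(x)=\Phi(y)\}/\xi(\Phi=\Phi(x))$ defines a coupling with $\iint\kappa^2\dd\xi\dd\xi\le m$. Proposition \ref{prop:transport} and the triangle inequality give
\begin{equation}
\label{eq:quantiser}
w_p(n)\le2\,\|\dS(U_1,\Phi(U_1))\|_{L_p}+2\,\omega_p\big(\varepsilon(n,m)\big).
\end{equation}
We apply this to the blocks, building $\Phi$ from typical words for Theorem \ref{thm:entropy} and from nets of Euclidean balls for Theorem \ref{thm:euclid}. The converse statements use only that $F_{n,d}$ is built from at most $n$ blocks.

\appendix
\section{Proofs and Auxiliary Results}
\label{app:proofs}
\subsection{Proof of the Comparison Theorem}
The first lemma is due to \citet{dehlingphilipp}, up to the value of the constant. We recall its short proof.

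\begin{lemma}
\label{lem:hilbert}
Let $V$ and $V'$ be random elements of a real separable Hilbert space, measurable with respect to $\mathcal{A}$ and $\mathcal{B}$, respectively. If $\|V\|^2\le L$ and $\|V'\|^2\le L$ almost surely, then
\[
\big|\E\langle V,V'\rangle-\langle\E V,\E V'\rangle\big|\le8L\,\alpha(\mathcal{A},\mathcal{B}).
\]
\end{lemma}
\begin{proof}
By approximation, we may assume that $V$ and $V'$ take finitely many values $x_i$ and $y_j$. Put $c_{ij}:=\Prob(V=x_i,V'=y_j)-\Prob(V=x_i)\Prob(V'=y_j)$. For any signs $s_i,t_j$, we have $|\sum c_{ij}s_it_j|\le4\alpha(\mathcal{A},\mathcal{B})$. Grothendieck's inequality, whose constant is less than $2$ \citep{pisier}, now gives $|\sum c_{ij}\langle x_i,y_j\rangle|\le8L\,\alpha(\mathcal{A},\mathcal{B})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:covering}]
Fix an integer $1\le q<n/m$, and write
\[
\Lambda:=\frac{n}{mq}>1,\qquad A:=\sum_{i\ge0\,:\,2^iq\le n}\alpha(2^iq),\qquad J:=\big\lfloor\log_2(m\Lambda^{3/4})\big\rfloor.
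\]

\emph{Step 1: The index sets.} Let $g_j:=2^{\lfloor j/2\rfloor}q$, and define
\[
I_0:=\{0\},\qquad I_{j+1}:=I_j\cup(I_j+\max I_j+g_j).
\]
The set $I_j$ has $2^j$ elements. Since $\max I_{j+1}=2\max I_j+g_j$, we have
\begin{equation}
\label{eq:width}
\max I_j=2^j\sum_{i<j}2^{-i-1}g_i\le\tfrac32\,2^jq.
\end{equation}
For $j<J$, it holds that $g_j\le2^Jq\le n$. Each value of $g_j$ occurs at most twice, and so
\begin{equation}
\label{eq:gapsum}
\sum_{j<J}\alpha(g_j)\le2A.
\end{equation}
Put $S_j(y):=\sum_{i\in I_j}\kappa(U_{1+i},y)$ and $S_j':=S_{j+1}-S_j$. By stationarity, $S_j'$ has the same distribution as $S_j$. The observations entering $S_j'$ come at least $g_j$ time steps after those entering $S_j$. Moreover, $\E S_j(y)=2^jv(y)$, and $\int S_j\dd\xi\le2^j$ almost surely.

\emph{Step 2: A recursion.} For $t>0$, define
\begin{align*}
e_j(t)&:=\int\Big(\E e^{-tS_j(y)}-e^{-t2^jv(y)}\Big)\dd\xi(y),\\
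\gamma_j(t)&:=\int\Big|\Cov\big(e^{-tS_j(y)},e^{-tS_j'(y)}\big)\Big|\dd\xi(y).
\end{align*}
The first integrand is non-negative by Jensen's inequality. We have
\[
\E e^{-tS_{j+1}(y)}=\big(\E e^{-tS_j(y)}\big)^2+\Cov\big(e^{-tS_j(y)},e^{-tS_j'(y)}\big),
\]
and $x^2-z^2\le2(x-z)$ for $0\le z\le x\le1$. Hence $e_{j+1}(t)\le2e_j(t)+\gamma_j(t)$. The inequalities $1-x\le e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $e_0(t)\le t^2m/2$. By induction, for all $j\le J$,
\begin{equation}
\label{eq:recursion}
e_j(t)\le2^j\Big(\frac{t^2m}{2}+\Gamma(t)\Big),\qquad\text{where}\quad\Gamma(t):=\sum_{i<J}2^{-i-1}\gamma_i(t).
\end{equation}

\emph{Step 3: A bound for all $t$ together.} Let $\sigma(t,y)$ be the sign of the covariance in the definition of $\gamma_j(t)$. This function is deterministic. In the separable Hilbert space $L_2((0,\infty)\times\cS,\,t^{-2}\mathrm{d}t\otimes\xi)$, consider the random elements
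\[
V(t,y):=1-e^{-tS_j(y)},\qquad V'(t,y):=\sigma(t,y)\big(1-e^{-tS_j'(y)}\big).
\]
For every $x\ge0$,
\[
\int_0^\infty(1-e^{-tx})^2\,\frac{\mathrm{d}t}{t^2}\le\int_0^\infty\min\{1,tx\}^2\,\frac{\mathrm{d}t}{t^2}=2x.
\]
Thus $\|V\|^2$ and $\|V'\|^2$ are at most $2^{j+1}$ almost surely. Fubini's theorem and Lemma \ref{lem:hilbert} yield
\[
\int_0^\infty\gamma_j(t)\,\frac{\mathrm{d}t}{t^2}=\E\langle V,V'\rangle-\langle\E V,\E V'\rangle\le8\cdot2^{j+1}\alpha(g_j).
\]
Summing over $j$ and using Eq.~\eqref{eq:gapsum}, we obtain
\begin{equation}
\label{eq:budget}
\int_0^\infty\frac{\Gamma(t)}{t}\,\frac{\mathrm{d}t}{t}\le16A.
\end{equation}

\emph{Step 4: Choosing a scale.} The set of all $t$ with $m\Lambda^{1/2}\le1/t\le m\Lambda^{3/4}$ has mass $\frac14\log\Lambda$ under $\mathrm{d}t/t$. By Eq.~\eqref{eq:budget}, it contains some $t$ with $\Gamma(t)/t\le64A/\log\Lambda$. Fix this $t$, and let $j:=\lfloor\log_2(1/t)\rfloor$. Then $0\le j\le J$ and $\tau:=2^jt\in(\frac12,1]$. Eq.~\eqref{eq:recursion} gives
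\begin{equation}
\label{eq:goodscale}
e_j(t)\le\frac{tm}{2}+\frac{\Gamma(t)}{t}\le\frac12\Lambda^{-1/2}+\frac{64A}{\log\Lambda}.
\end{equation}
The function $x\mapsto e^{-\tau x}$ is convex, and its second derivative on $[0,1]$ is at least $1/(4e)$. Therefore, for $x\ge0$ and $0\le z\le1$,
\[
e^{-\tau x}-e^{-\tau z}+\tau e^{-\tau z}(x-z)\ge\frac{(z-x)_+^2}{8e}.
\]
Insert $x=2^{-j}S_j(y)$ and $z=v(y)$, take expectations and integrate over $y$. The linear term vanishes, so that $\E\int(v-2^{-j}S_j)_+^2\dd\xi\le8e\cdot e_j(t)$. Since $v(y)-2^{-j}S_j(y)$ is centred, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cantor_l1}
\E\int|2^{-j}S_j-v|\dd\xi=2\,\E\int(v-2^{-j}S_j)_+\dd\xi\le10\sqrt{e_j(t)}.
\end{equation}

\emph{Step 5: Averaging over translates.} By stationarity and the triangle inequality, the bound in Eq.~\eqref{eq:cantor_l1} remains true if $2^{-j}S_j$ is replaced by
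\[
\frac1n\sum_{k=1}^n2^{-j}\sum_{i\in I_j}\kappa(U_{k+i},\cdot).
\]
For each $i$, the sums $\sum_{k\le n}\kappa(U_{k+i},\cdot)$ and $\sum_{k\le n}\kappa(U_k,\cdot)$ differ by at most $2i$ terms, each of $L_1(\xi)$-norm at most one. By Eq.~\eqref{eq:width}, the displayed average is therefore within $3\cdot2^jq/n\le3\Lambda^{-1/4}$ of $n^{-1}\sum_{k\le n}\kappa(U_k,\cdot)$ in $L_1(\xi)$. Together with Eq.~\eqref{eq:goodscale}, this bounds the expectation in the proposition by
\[
\Big(3+\frac{10}{\sqrt2}\Big)\Lambda^{-1/4}+80\Big(\frac{A}{\log\Lambda}\Big)^{1/2}.
\]
Taking the infimum over $q$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transport}]
Let $\bar\kappa(y):=n^{-1}\sum_{k\le n}\kappa(U_k,y)$, and let $\eta_n$ be the random probability measure with density $\bar\kappa$ with respect to $\xi$. Sending the atom at $U_k$ to the distribution $\kappa(U_k,y)\dd\xi(y)$ couples $\xi_n$ with $\eta_n$. Hence
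\begin{equation}
\label{eq:smoothing}
\E d_p^p(\xi_n,\eta_n)\le\int\dS^p\dd\pi.
\end{equation}
Put $g(y):=\frac12\E|\bar\kappa(y)-1|$. As $\E\bar\kappa(y)=1$, we have $0\le g\le1$ almost everywhere. We apply Proposition \ref{prop:covering} to $\kappa_0$ and the triangle inequality to $\kappa_1$, and obtain $2\int g\dd\xi\le\varepsilon(n,m)+2\delta$.

By Theorem 6.15 in \citet{villani}, any two probability measures satisfy $d_p^p(\eta,\xi)\le2^{p-1}\int\dS(o,\cdot)^p\dd|\eta-\xi|$. It follows that
\begin{equation}
\label{eq:tv_to_w}
\E d_p^p(\eta_n,\xi)\le2^p\int\dS(o,y)^pg(y)\dd\xi(y)\le2^p\,\omega_p\Big(\int g\dd\xi\Big)^p.
\end{equation}
The claim follows from Eqs.~\eqref{eq:smoothing} and \eqref{eq:tv_to_w} by the triangle inequalities for $d_p$ and for the $L_p$-norm.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
An optimal coupling $\Pi$ of $\xi_n$ and $\xi$ can be chosen as a measurable function of the sample \citep[Corollary 5.22]{villani}. Then $\pi:=\E\Pi$ has both marginals equal to $\xi$, and it has the stated cost. For Borel sets $E$ and $E'$,
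\[
\Pi(E\times E')\le\sum_{k=1}^n\one_E(U_k)\,\xi(E'),
\]
because the left-hand side vanishes if $E$ contains no observation, and never exceeds $\xi(E')$. Taking expectations gives $\pi\le n\,\xi\otimes\xi$ on rectangles. The inequality extends to finite disjoint unions of rectangles, and by the monotone class theorem to all Borel sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
Lemma \ref{lem:coupling}, applied to $\hat U_1,\ldots,\hat U_m$, provides a coupling with cost $\hat w_p(m)^p$ and density $\kappa\le m$. Then $\iint\kappa^2\dd\xi\dd\xi\le m$, and Proposition \ref{prop:transport} with $\kappa_1=0$ gives the upper bound.

Applied to $U_1,\ldots,U_n$, the same lemma provides a coupling with cost $w_p(n)^p$ and $\iint\kappa^2\dd\xi\dd\xi\le n$. We repeat the proof of Proposition \ref{prop:transport} with this coupling and the sample $\hat U_1,\ldots,\hat U_M$. By independence,
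\[
\int g\dd\xi\le\Big(\int\Var(\bar\kappa(y))\dd\xi(y)\Big)^{1/2}\le\sqrt{n/M}.
\]
Eqs.~\eqref{eq:smoothing} and \eqref{eq:tv_to_w} now yield $\hat w_p(M)\le w_p(n)+2\omega_p(\sqrt{n/M})$.
\end{proof}

\subsection{A Strongly Mixing Process with Many Repetitions}
Part (i) of Theorem \ref{thm:sharp} follows from Theorem \ref{thm:comparison} and Eq.~\eqref{eq:eps_general}, since $\omega_1(x)\le x$ and $A_n\ge a(1)>0$. The last assertion follows from (i) if the series converges, and from (ii) with $m=\lceil ne^{-A_n/1600}\rceil$ if it diverges. In this subsection we prove (ii), and so we assume that $k^{1/4}a(k)$ is non-decreasing.

Fix $n$, and let $c_1:=1/400$. Put $b(k):=c_1a(k)$ for $k\le n$ and $b(k):=0$ for $k>n$. Let $\tau$ be a random variable in $\N\cup\{\infty\}$ with hazard rate $\Prob(\tau=k\mid\tau\ge k)=b(k)/k$, and write
\[
G(k):=\Prob(\tau>k)=\prod_{l=1}^k\Big(1-\frac{b(l)}{l}\Big),\qquad\theta:=G(n)=\Prob(\tau=\infty).
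\]
Since $(1-b(k)/k)^2\ge1-1/(2k)\ge k/(k+1)$, the sequence $\sqrt{k+1}\,G(k)$ is non-decreasing. Consequently,
\begin{equation}
\label{eq:G_regular}
G(l-1)\le\Big(\frac{y+1}{l}\Big)^{1/2}G(y)\quad(1\le l\le y),\qquad (n+1)^{-1/2}\le\theta\le e^{-c_1A_n}.
\end{equation}
Let $\cR$ be the renewal set which starts at $0$, has independent gaps distributed as $\tau$, and stops at the first infinite gap. It is finite, with expected size $1/\theta$.

\begin{lemma}
\label{lem:renewal}
For every $x\in\N$, it holds that $\Prob(\cR\cap(x/2,2x]\ne\emptyset)\le24c_1a(x)$.
\end{lemma}
\begin{proof}
Let $z:=\lfloor x/2\rfloor$, $y:=2x$ and $u(k):=\Prob(k\in\cR)$. Decomposing according to the last renewal up to time $l$ gives $\sum_{k=0}^lu(k)G(l-k)=1$. We sum this over $0\le l\le z$, and find that
\[
z+1\le\sum_{k=0}^zu(k)\cdot\sum_{k=0}^zG(k).
\]
The same decomposition shows that
\[
\Prob(\cR\cap(z,y]=\emptyset)=\sum_{k=0}^zu(k)G(y-k)\ge G(y)\sum_{k=0}^zu(k)\ge\frac{(z+1)G(y)}{\sum_{k=0}^zG(k)}.
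\]
Because $1-1/w\le w-1$ for $w>0$, the probability in the lemma is at most
\[
\frac{\sum_{k=0}^z(G(k)-G(y))}{(z+1)G(y)}\le\frac{\sum_{l=1}^yl\,\Prob(\tau=l)}{(z+1)G(y)}=\frac1{z+1}\sum_{l=1}^yb(l)\frac{G(l-1)}{G(y)}.
\]
We have $b(l)\le c_1a(y)(y/l)^{1/4}$. By Eq.~\eqref{eq:G_regular}, the last sum is therefore bounded by $\sqrt2\,c_1a(y)\sum_{l\le y}(y/l)^{3/4}\le6c_1a(y)\,y$. It remains to note that $y\le4(z+1)$ and $a(y)\le a(x)$.
\end{proof}

On the countable set of finite non-empty subsets $Z\subseteq\Z$, which we call clusters, consider the $\sigma$-finite measure $\nu:=\theta\sum_{s\in\Z}\mathcal{L}(s+\cR)$. A cluster $\{s_0<\cdots<s_j\}$ has mass $\theta^2\prod_{i=1}^j\Prob(\tau=s_i-s_{i-1})$. Thus $\nu$ is invariant under translations and reflections of $\Z$. For every $k\in\Z$, we have $\nu(k\in Z)=\theta\,\E|\cR|=1$. Decomposing according to the last point of $Z$ in $[1,n]$ and using Eq.~\eqref{eq:G_regular}, we get
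\begin{equation}
\label{eq:few_clusters}
\nu(Z\cap[1,n]\ne\emptyset)=\sum_{l=1}^nG(l-1)\le3n\theta.
\end{equation}

For a fixed lag $q\in\N$, write $Z_-:=Z\cap(-\infty,0]$ and $Z_+:=Z\cap[q,\infty)$.

\begin{lemma}
\label{lem:schur}
Let $f_-,f_+\in L_2(\nu)$. Suppose that $f_\pm$ depends on $Z$ only through $Z_\pm$ and vanishes if $Z_\pm=\emptyset$. Then
\[
\Big|\int f_-f_+\dd\nu\Big|\le a(q)\,\|f_-\|_{L_2(\nu)}\|f_+\|_{L_2(\nu)}.
\]
\end{lemma}
\begin{proof}
We condition $\nu$ on a non-empty value of $Z_-$. This is a set of finite mass, and we denote the resulting probability and expectation by $\Prob_-$ and $\E_-$. Let $-i:=\max Z_-$, and let $\sigma$ be the first positive point of $Z$, with $\sigma=\infty$ if there is none. Then $i+\sigma$ is distributed as $\tau$ given $\tau>i$, and from $\sigma$ onwards the cluster is a translate of an independent copy of $\cR$. In particular,
\[
\Prob_-(\sigma=l)\le\frac{b(i+l)}{i+l}\le\frac{c_1a(l)}{i+l},\qquad l\in\N.
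\]
Let $x\in\N$. The interval $[x/2,2x)$ contains at most $3x/2$ integers $l$, and each of them satisfies $a(l)\le2^{1/4}a(x)$ and $i+l\ge(i+x)/2$. Hence
\[
\Prob_-(x/2\le\sigma<2x)\le4c_1a(x)\frac{x}{i+x}.
\]
Furthermore,
\[
\Prob_-(\sigma<x/2)\le\min\Big\{1,\frac{x}{2(i+1)}\Big\}\le\frac{2x}{i+x}.
\]
If $\sigma<x/2$, then $Z$ can meet $[x,2x)$ only if the copy of $\cR$ meets $(x/2,2x]$. By Lemma \ref{lem:renewal}, we conclude that
\begin{equation}
\label{eq:hit}
\Prob_-(Z\cap[x,2x)\ne\emptyset)\le52c_1a(x)\frac{x}{i+x}.
\end{equation}

Define the weights $\psi_+:=(\min Z_+)^{-1/2}$ and $\psi_-:=(q-\max Z_-)^{-1/2}$, each being zero if the respective set is empty. We apply Eq.~\eqref{eq:hit} to $x=q,2q,4q,\ldots$ and use $i+x\ge\max\{i+q,x\}$. Splitting the sum at $x=i+q$ leaves two geometric series, and we obtain
\[
\E_-\psi_+\le52c_1a(q)\sum_{x\in\{q,2q,4q,\ldots\}}\frac{\sqrt x}{\max\{i+q,x\}}\le52c_1a(q)\cdot\frac{7}{\sqrt{i+q}}\le a(q)\,\psi_-.
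\]
The reflection $k\mapsto q-k$ preserves $\nu$ and exchanges the two weights, so the same inequality holds with the signs reversed. Let $E$ be the set of clusters for which both $Z_-$ and $Z_+$ are non-empty. By the Cauchy--Schwarz inequality,
\[
\Big|\int f_-f_+\dd\nu\Big|^2\le\int_Ef_-^2\frac{\psi_+}{\psi_-}\dd\nu\int_Ef_+^2\frac{\psi_-}{\psi_+}\dd\nu\le a(q)^2\int f_-^2\dd\nu\int f_+^2\dd\nu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Let $\lambda:=\theta^{-1/4}$ and $L:=\lceil n\theta^{1/2}\rceil$. We attach two marks to each cluster, a label in $\{1,\ldots,L\}$ and a priority in $[0,1]$. Let $\mu$ be the product of $\lambda\nu$ and the uniform distributions of the two marks, and consider a Poisson process of marked clusters with intensity $\mu$.

For $k\in\Z$, let $U_k$ be the label of the cluster with the highest priority among those containing $k$. If there is no such cluster, or if it is not unique, let $U_k:=0$. This process is strictly stationary. The number of clusters containing $k$ is Poisson with mean $\lambda$, so the marginal distribution $\xi$ gives mass $(1-e^{-\lambda})/L$ to each non-zero label. We equip $\{0,\ldots,L\}$ with the discrete metric.

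We first bound the mixing coefficients. By Theorem 1.1 in \citet{last}, square-integrable functionals $Y,Y'$ of a Poisson process satisfy
\begin{equation}
\label{eq:fock}
\Cov(Y,Y')=\sum_{j=1}^\infty\frac1{j!}\langle\mathcal{T}_jY,\mathcal{T}_jY'\rangle_{L_2(\mu^j)}.
\end{equation}
Here $\mathcal{T}_jY(z_1,\ldots,z_j):=\E[D_{z_1}\cdots D_{z_j}Y]$, and $D_z$ denotes the change in a functional when the point $z$ is added to the configuration.

Fix $q\in\N$. Let $H_\pm\subseteq L_2(\mu)$ be the closed subspace of functions which depend only on $Z_\pm$ and the marks, and which vanish if $Z_\pm=\emptyset$. Let $P_\pm$ be the orthogonal projection onto $H_\pm$. We apply Lemma \ref{lem:schur} for fixed marks, and then the Cauchy--Schwarz inequality in the marks. This shows that $\|P_-P_+\|\le a(q)\le1$.

Now let $Y$ and $Y'$ be indicators of events determined by $(U_k)_{k\le0}$ and by $(U_k)_{k\ge q}$, respectively. An added cluster affects $Y$ only through $Z_-$ and its marks, and not at all if $Z_-=\emptyset$. Hence $\mathcal{T}_jY\in H_-^{\otimes j}$, and likewise $\mathcal{T}_jY'\in H_+^{\otimes j}$. Since $\|P_-^{\otimes j}P_+^{\otimes j}\|\le a(q)^j\le a(q)$, Eq.~\eqref{eq:fock} gives
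\[
|\Cov(Y,Y')|\le a(q)\sum_{j=1}^\infty\frac1{j!}\|\mathcal{T}_jY\|\,\|\mathcal{T}_jY'\|\le a(q)\sqrt{\Var(Y)\Var(Y')}\le a(q).
\]
Thus $\alpha(q)\le a(q)$ for all $q$.

By Eq.~\eqref{eq:few_clusters}, the expected number of distinct non-zero labels among $U_1,\ldots,U_n$ is at most $3\lambda n\theta$. The distance $d_1(\xi_n,\xi)$ is at least the $\xi$-mass of the labels which were not observed. Therefore,
\[
w_1(n)\ge(1-e^{-\lambda})\Big(1-\frac{3\lambda n\theta}{L}\Big)\ge(1-e^{-\lambda})(1-3\theta^{1/4})\xrightarrow[n\to\infty]{}1,
\]
because $\theta\to0$ by Eq.~\eqref{eq:G_regular}. The same equation shows that $L+1\le3n\theta^{1/2}$ for large $n$. For the independent sample, the Cauchy--Schwarz inequality then gives
\[
\hat w_1(m)^2\le\frac{L+1}{m}\le3\exp\Big(\frac{A_n}{1600}-\frac{A_n}{800}\Big)\xrightarrow[n\to\infty]{}0.
\]
Hence $\Delta_a(n,m)\to1$.
\end{proof}

\subsection{Proofs of the Results on Blocks}
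The process $(B_k)_{k\in\N}$ is strictly stationary, and its mixing coefficient at lag $k$ is at most $\alpha((k-1)d+1)\le\alpha(k)$, where $\alpha$ now refers to $(X_k)_{k\in\N}$. Thus Eqs.~\eqref{eq:eps_norate} and \eqref{eq:eps_poly} hold for the blocks, with sample size $N$, uniformly in $d$.

In the metric $\bar d_{\cS}$ with base point $(o,\ldots,o)$, the modulus $\omega_p$ of $F_d$ is bounded by that of $F_1$. Indeed, for $0\le g\le1$,
\[
\E\big[\bar d_{\cS}((o,\ldots,o),B_1)^pg(B_1)\big]=\frac1d\sum_{i=1}^d\E\big[\dS(o,X_i)^p\,\E[g(B_1)\mid X_i]\big].
\]

We will use the Shannon--McMillan theorem, which states that $-d^{-1}\log F_d(\{B_1\})\to h$ in probability for a stationary ergodic process on a finite alphabet. For this result, Fano's inequality and the basic properties of the mutual information $I$, see \citet{cover}. Mutual information is the expected logarithm of the density of a coupling. Hence Lemma \ref{lem:coupling} provides random blocks $B$ and $B'$, each with distribution $F_d$, such that
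\begin{equation}
\label{eq:information}
I(B;B')\le\log N\le\log n,\qquad\E\bar d_{\cS}(B,B')^p=\E\bar d_p^{\,p}(F_{n,d},F_d).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
(i) Suppose first that $\liminf(\log n)/d\ge h$, and fix $\eta\in(0,1)$. By separability, there is a measurable $\varphi:\cS\to\cS$ with finitely many values such that $\E\dS(X_1,\varphi(X_1))^p\le\eta$. Since $h(\varphi)$ is finite, $h(\varphi)\le h$ and $h>0$, we can choose a number $R$ with
\[
(1-\eta)h(\varphi)<R<h.
\]
Let $d':=\lfloor(1-\eta)d\rfloor$. By the Shannon--McMillan theorem, there is a set of at most $e^{Rd}-1$ words which contains $(\varphi(X_1),\ldots,\varphi(X_{d'}))$ with probability tending to one. On this event, put
\[
\Phi(B_1):=(\varphi(X_1),\ldots,\varphi(X_{d'}),o,\ldots,o),
\]
and otherwise put $\Phi(B_1):=(o,\ldots,o)$. Then $\Phi$ takes at most $m:=e^{Rd}$ values. The contribution of the exceptional event to the error vanishes, by the uniform bound on $\omega_p$. So
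\[
\limsup\E\bar d_{\cS}(B_1,\Phi(B_1))^p\le\eta+\eta\,\E\dS(o,X_1)^p.
\]
As $\liminf(\log n)/d>R$, we have $d=\mathcal{O}(\log n)$, and eventually $m\le N^{1-\eta'}$ for some $\eta'>0$. Thus $\varepsilon(N,m)\to0$ by Eq.~\eqref{eq:eps_norate}. Eq.~\eqref{eq:quantiser} gives
\[
\limsup\E\bar d_p^{\,p}(F_{n,d},F_d)\le2^p\eta\big(1+\E\dS(o,X_1)^p\big),
\]
and $\eta$ is arbitrary.

Conversely, suppose that $\E\bar d_p^{\,p}(F_{n,d},F_d)\to0$. Write $B=(Y_1,\ldots,Y_d)$ and $B'=(Y_1',\ldots,Y_d')$ for the blocks from Eq.~\eqref{eq:information}. For a Borel set $E\subseteq\cS$ and a bounded Lipschitz function $f$,
\[
\frac1d\sum_{i=1}^d\E|\one_E(Y_i)-\one_E(Y_i')|\le2\|\one_E-f\|_{L_1(F_1)}+\mathrm{Lip}(f)\,\E\bar d_{\cS}(B,B').
\]
Such functions are dense in $L_1(F_1)$, so the left-hand side tends to zero. For every measurable $\varphi$ with finitely many values, it follows that $d^{-1}\sum_i\Prob(\varphi(Y_i)\ne\varphi(Y_i'))\to0$. By Fano's inequality and the concavity of the entropy,
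\[
\log n\ge I(B;B')\ge H\big(\varphi(Y_1),\ldots,\varphi(Y_d)\big)-\sum_{i=1}^dH\big(\varphi(Y_i)\mid\varphi(Y_i')\big)\ge d\,h(\varphi)-o(d).
\]
Taking the supremum over $\varphi$ yields $\liminf(\log n)/d\ge h$.

(ii) Suppose that $h<R<\liminf(\log n)/d$, and let $m:=e^{Rd}$. As before, $\varepsilon(N,m)\to0$. We equip $\cS^d$ with the discrete metric. The identity coupling has cost zero and density $\kappa(x,y)=\one\{x=y\}/F_d(\{x\})$. Proposition \ref{prop:transport} with $\kappa_0=\kappa\one\{\kappa\le m\}$ gives
\[
\E d_{\mathrm{TV}}(F_{n,d},F_d)\le2\varepsilon(N,m)+2\,\Prob\big(F_d(\{B_1\})<e^{-Rd}\big),
\]
and this tends to zero by the Shannon--McMillan theorem.

If instead $\limsup(\log n)/d<R<h$, then the $F_d$-mass of any set of at most $n$ words is bounded by
\begin{equation}
\label{eq:few_words}
ne^{-Rd}+\Prob\big(F_d(\{B_1\})>e^{-Rd}\big)\longrightarrow0.
\end{equation}
Applying this to the support of $F_{n,d}$ proves the second claim.
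\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euclid}]
Write $D:=\ell d$. Constants may change from line to line, but they never depend on $n$, $d$ or $m$. Since $s\ge2$, Minkowski's inequality gives
\begin{equation}
\label{eq:block_moment}
\big(\E\|B_1\|_2^s\big)^{1/s}\le C\sqrt d.
\end{equation}

(i) Let $m\ge2$ be real. For $j\ge0$, put $R_j:=2^j\sqrt d$ and $\delta_j:=3R_j(4(j+1)^2/m)^{1/D}$. If $\delta_j<R_j$, then by comparing volumes, the centred ball of radius $R_j$ in $\R^D$ has a $\delta_j$-net with at most $(3R_j/\delta_j)^D=m/(4(j+1)^2)$ points. If $\delta_j\ge R_j$, the origin is such a net. All these nets together have at most $1+m\pi^2/24\le m$ points.

Let $\Phi(x)$ be a nearest one of these points, and let $j$ be the least index with $\|x\|_2\le R_j$. Then $2^j\le2(1+\|x\|_2/\sqrt d)$. Since $s>p$, we get
\[
\|x-\Phi(x)\|_2\le12\sqrt d\,m^{-1/D}\,2^j(j+1)^2\le C\sqrt d\,m^{-1/D}\big(1+\|x\|_2/\sqrt d\big)^{s/p}.
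\]
We insert this into Eq.~\eqref{eq:quantiser}, and use Eqs.~\eqref{eq:eps_poly}, \eqref{eq:omega_holder} and \eqref{eq:block_moment}. With $\gamma:=\min\{1/8,r/4\}(1/p-1/s)$, the result is
\begin{equation}
\label{eq:euclid_bound}
W_{n,d}\le C\sqrt d\,\big\{m^{-1/D}+(m/N)^\gamma\big\}.
\end{equation}
This also holds for $0<m<2$, because $W_{n,d}\le C\sqrt d$ by Eq.~\eqref{eq:block_moment}. Note further that $N\ge n/(2d)$, and so $N^{-1/D}\le2n^{-1/D}$.

If $d\ge\sqrt{\log n}$, choose $m=N^{1-1/(\gamma D)}$. Then $(m/N)^\gamma=N^{-1/D}$ and
\[
m^{-1/D}=N^{-1/D}N^{1/(\gamma D^2)}\le e^{1/\gamma}N^{-1/D},
\]
which gives the first bound. If $d<\sqrt{\log n}$, choose $m=\sqrt N$. Then Eq.~\eqref{eq:euclid_bound} is at most
\[
C(\log n)^{1/4}\big\{e^{-\sqrt{\log n}/(2\ell)}+N^{-\gamma/2}\big\}\le Ce^{-c\sqrt{\log n}}.
\]

(ii) A ball of radius $\delta$ in $\R^D$ has volume at most $(\delta\sqrt{2\pi e/D})^D$. Choose
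\[
\delta:=\frac{\sqrt D\,n^{-1/D}}{2K^{1/\ell}\sqrt{2\pi e}}.
\]
By Assumption \ref{ass:density}, the union of the $\delta$-balls around $B_1,\ldots,B_N$ has $F_d$-mass at most $2^{-D}\le1/2$. Every coupling of $F_{n,d}$ and $F_d$ must therefore move half of the mass by at least $\delta$. Thus $d_p^p(F_{n,d},F_d)\ge\delta^p/2$ for every sample.

For $d<\sqrt{\log n}$, both $W_{n,d}$ and $\sqrt d\,n^{-1/D}$ tend to zero. For larger $d$, they are of the same order. Hence $W_{n,d}\to0$ if and only if $\sqrt d\,n^{-1/D}\to0$, which is the stated condition.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
We work with $\bar d_2^{\,2}=d_2^2/d$. After an orthogonal transformation, $F_d$ has independent coordinates with variances $\lambda_1,\ldots,\lambda_d\in[\min f,\max f]$. Szeg\H{o}'s theorem \citep{grenander} states that
\[
\frac1d\sum_{i=1}^d\psi(\lambda_i)\xrightarrow[d\to\infty]{}\frac1{2\pi}\int_{-\pi}^\pi\psi(f(x))\dd x
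\]
for every continuous $\psi$ on this interval. Write $\iota(x):=-\frac12\log(1-x^2)$ and $\rho_i:=\rho(s\lambda_i)$. Then $\iota$ is convex, $\iota'(\rho_i)=s\lambda_i$, and
\[
\frac1d\sum_{i=1}^d\iota(\rho_i)\to R(s),\qquad\frac2d\sum_{i=1}^d\lambda_i(1-\rho_i)\to D(s).
\]

For the lower bound, take $B$ and $B'$ from Eq.~\eqref{eq:information}. Let $Y_i$ and $Y_i'$ be their transformed coordinates, and let $r_i$ be the correlation of $Y_i$ and $Y_i'$. Since $\Var(Y_i-r_iY_i')=\lambda_i(1-r_i^2)$, and since Gaussian distributions maximise the differential entropy for a given variance, we have $I(Y_i;Y_i')\ge\iota(r_i)$. The $Y_i$ are independent, and so
\[
\log n\ge\sum_{i=1}^dI(Y_i;Y_i')\ge\sum_{i=1}^d\iota(\rho_i)+s\sum_{i=1}^d\lambda_i(r_i-\rho_i).
\]
Thus $\sum_i\lambda_i(r_i-\rho_i)\le o(d)$, and
\[
\E\bar d_2^{\,2}(F_{n,d},F_d)=\frac2d\sum_{i=1}^d\lambda_i(1-r_i)\ge D(s)-o(1).
\]

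For the upper bound, fix $0<s'<s$. Let $\pi$ be the Gaussian coupling whose coordinate pairs are independent, with correlations $\rho(s'\lambda_i)$. Its per-coordinate cost converges to $D(s')$. Under $\pi$, the logarithm of its density $\kappa$ has mean $d(R(s')+o(1))$ and variance $\sum_i\rho(s'\lambda_i)^2\le d$. For $m:=\exp(d(R(s)+R(s'))/2)$, Chebyshev's inequality gives $\pi(\kappa>m)\to0$, and Eq.~\eqref{eq:eps_norate} gives $\varepsilon(N,m)\to0$. By Proposition \ref{prop:transport}, $\limsup\E\bar d_2^{\,2}(F_{n,d},F_d)\le D(s')$. We conclude by letting $s'$ increase to $s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:waiting}]
If $h=0$, the process is constant and $T_d=1$. Otherwise, let $R>0$ and $n:=\lceil e^{Rd}\rceil$. If $T_d>n$, then $(X_1',\ldots,X_d')$ lies outside the support of $F_{n,d}$. For $R>h$, Theorem \ref{thm:entropy}(ii) therefore gives
\[
\Prob(T_d>n)\le\E d_{\mathrm{TV}}(F_{n,d},F_d)\to0.
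\]
If $T_d\le n$, then $(X_1',\ldots,X_d')$ belongs to a set of at most $n$ words which is independent of it. For $R<h$, Eq.~\eqref{eq:few_words} shows that the probability of this event tends to zero.
\end{proof}

\end{document}
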